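# Optimal Size of Compositional Finite Abstractions for Dissipative Networks: A Capacity Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Max-type small-gain conditions yield finite abstractions of networks whose error does not depend on the number of subsystems. The error bounds obtained by summing the storage functions of dissipative subsystems grow with the network. We determine when this growth is unavoidable for power-law dissipation rates.

We consider incrementally dissipative discrete-time subsystems with compact state sets and uniform constants, on a graph $G$ of bounded degree. The storage has order $r\ge1$ and the dissipation rate is $s^q$ with $q>1$. Let $R$ be the least height at which the $q/(q-1)$-capacity between each bottom vertex and the top of the cylinder $G\times\{0,\dots,R\}$ is at most $\varepsilon^r$. We prove that a complete abstraction of precision $\varepsilon$ based on local quantizers needs about $\log R$ bits per subsystem in the worst case, up to constants in the precision and in the number of bits. Ordinary grid abstractions attain this bound. On vertex-transitive graphs the lower bound holds for all complete finite abstractions, compositional or not.

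On $d$-dimensional tori with $N$ nodes and for small $\varepsilon$, the worst-case number of bits has order $\log(1/\varepsilon)$, $\min\{\varepsilon^{-r/d},\log(N/\varepsilon)\}$, or $\log(N/\varepsilon)$, according as $d(q-1)$ is below, equal to, or above one. For quadratic storage and cubic damping, size independence therefore holds on rings and fails on planar tori.

---

A finite abstraction, or symbolic model, replaces a control system by a finite one on which controllers can be computed automatically. It is *complete* if each of the two systems approximately simulates the other [1]. For a large network, one abstracts each subsystem separately and interconnects the results. The method is scale-free if a prescribed precision can be reached with local models whose size does not depend on the network.

Swikir and Zamani [2] showed that a max-type small-gain condition, with possibly nonlinear gains, gives an overall error governed by the largest local error. They contrasted this with the dissipativity approach of [3], which does not require small gains but adds up the local errors. Their comparison is between two upper bounds. It leaves open whether dissipative networks really need finer local models as they grow, or whether a better analysis or a better abstraction would remove the loss.

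We answer this question for every graph of bounded degree, under the uniformity assumptions of Definition 2.2. There, the incremental storage of a subsystem has order $\|x-x'\|^r$, and its dissipation is at least of order $\|x-x'\|^{rq}$ with $q>1$. Cubic damping and tanh saturation correspond to $r=q=2$.

The answer is given by a capacity of the product of the graph with a time axis (Theorem 2.4). For $q=2$ this capacity is an effective conductance. A family of graphs guarantees size-independent compositional abstractions of every precision if and only if its capacities tend to zero uniformly. Otherwise, the limiting capacity determines the best size-independent precision up to a constant factor.

For $r=q=2$ and small $\varepsilon$, the worst-case numbers of bits per subsystem are as follows.

| Hypothesis | Graph | Bits per subsystem |
|---|---|---|
| Max-type small gain with the same margin | any | $O(\log(1/\varepsilon))$ |
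| Dissipativity | ring | $\Theta(\min\{\varepsilon^{-2},\log(N/\varepsilon)\})$ |
| Dissipativity | torus, $d\ge2$ | $\Theta(\log(N/\varepsilon))$ |

The lower bounds in the table hold for every complete finite abstraction. The mechanism behind them is focusing. Small errors are barely damped, so errors spread over many nodes can be collected at one node. The capacity measures how much storage can be collected in this way.

**Related Work.** Compositional complete abstractions under small-gain conditions are constructed in [2, 4], and for infinite networks in [5]. Size-independent stability estimates in the maximum norm are studied in [6, 7]. Dissipativity-based composition was introduced in [8] and adapted to finite abstractions in [3]. We use the local models of [2, 3], and for $r=2$ our hypothesis is a uniform version of the one in [3]. The abstraction results in these works are sufficient conditions, and they do not bound the size of arbitrary abstractions from below.

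Our proofs use several known ideas.

- Gallay and Slijepčević [9, 10] derived dimension-dependent bounds on time-integrated flux and dissipation from a local energy balance. We need a bound at each instant, which leads to a different threshold.
- Testing an inequality against a power of a cutoff function is the nonlinear capacity method of Mitidieri and Pohozaev [11]. See [12] for its use on graphs.
- The duality between capacities, flows and random paths is classical [13, 14]. Gu, Hao, Huang and Sun [15] recently combined testing with flow decompositions for semilinear inequalities on graphs.
- For $r=2$, our critical damping order $r(q-1)=2/d$ is the same as the threshold for asymptotically free solutions of nonlinear Schrödinger equations [16].

Our contribution is the two-sided link between capacity and abstraction size. Its main steps are a conversion of flows into walks that move forward in time, and a dissipative network that turns such walks into lower bounds for arbitrary complete symbolic models.

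## 1. Notation and Preliminaries

### 1.1. Notation

We write $[a;b]$ for an interval of integers and $a_+=\max\{a,0\}$. The maximum norm is $\|\cdot\|$ and the $\ell^r$ norm is $\|\cdot\|_r$. For a real function $\varphi$ on a finite set $A$, let $\operatorname{osc}_A\varphi=\max_A\varphi-\min_A\varphi$.

Throughout, we fix an integer $\Delta\ge2$ and reals $r\ge1$, $q>1$, $L\ge1$. We put
$$p=\frac q{q-1},\qquad \alpha=r(q-1),$$
so that $(p-1)(q-1)=1$ and $(p-1)q=p$. The letters $c,C$ denote positive constants that depend only on $\Delta,r,q,L$ and may change between occurrences. We write $a\asymp b$ if $cb\le a\le Cb$.

Unless stated otherwise, a graph $G$ is finite, simple and undirected, with degrees at most $\Delta$. Its vertex set is $I$, and $N=|I|$. The set of neighbors of $i$ is $\mathcal N_i$, and $\mathcal N[i]=\mathcal N_i\cup\{i\}$. The ball of radius two around $i$ is $B(i,2)$.

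### 1.2. Control Systems and Complete Abstractions

A control system $\Sigma=(\mathbb X,\mathbb U,f)$ evolves by $x^+=f(x,u)$, and its output is its state. A finite system $\hat\Sigma=(\hat{\mathbb X},\hat{\mathbb U},\hat f,\hat h)$ has finite state and input sets, nonempty successor sets $\hat f(\hat x,\hat u)$, and an output map $\hat h$ into the vector space containing $\mathbb X$.

**Definition 1.1.** A finite system $\hat\Sigma$ is an *$\varepsilon$-complete abstraction* of $\Sigma$ if there are relations $\mathcal R_1,\mathcal R_2\subseteq\mathbb X\times\hat{\mathbb X}$, on both of which $\|x-\hat h(\hat x)\|\le\varepsilon$, with the following properties.

1. Every $x$ occurs in a pair of $\mathcal R_1$. For every $(x,\hat x)\in\mathcal R_1$ and every $u$, there is $\hat u$ such that $(f(x,u),\hat x^+)\in\mathcal R_1$ for all $\hat x^+\in\hat f(\hat x,\hat u)$.
2. Every $\hat x$ occurs in a pair of $\mathcal R_2$. For every $(x,\hat x)\in\mathcal R_2$ and every $\hat u$, there are $u$ and $\hat x^+\in\hat f(\hat x,\hat u)$ such that $(f(x,u),\hat x^+)\in\mathcal R_2$.

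These are approximate alternating simulation relations in the two directions, as in [1, 2]. The two systems need not use equal inputs.

We say that a state $\tilde x$ *$\varepsilon$-tracks* a state $x$ if, for every finite trajectory of $\Sigma$ from $x$, some trajectory from $\tilde x$ stays within distance $\varepsilon$ of it.

**Lemma 1.2.** *Let $\hat\Sigma$ be $\varepsilon$-complete. For every $\hat x$ there is $\tilde x\in\mathbb X$ that $2\varepsilon$-tracks every $x$ with $(x,\hat x)\in\mathcal R_1$.*

*Proof.* Choose $\tilde x$ with $(\tilde x,\hat x)\in\mathcal R_2$. Given an input at $x$, take $\hat u$ from property 1. Then take an input at $\tilde x$ and a successor $\hat x^+$ from property 2. The successors are again related by $\mathcal R_1$ and $\mathcal R_2$. The claim follows by induction and the triangle inequality. ∎

### 1.3. Capacity

For an integer $R\ge1$, the cylinder $G\times[0;R]$ has horizontal edges $\{(i,z),(j,z)\}$ for $j\in\mathcal N_i$ and vertical edges $\{(i,z),(i,z+1)\}$. The energy of a function $\psi$ on its vertices is
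$$D(\psi)=\sum_{\text{edges }\{a,b\}}|\psi(a)-\psi(b)|^p .$$

**Definition 1.3.** For $o\in I$, let
$$\operatorname{cap}_R(G,o)=\min\{D(\psi):\ \psi(o,0)=1,\ \psi(\cdot,R)=0\}.$$
We set $\operatorname{cap}_R(G)=\max_o\operatorname{cap}_R(G,o)$ and
$$R_G(\varepsilon)=\min\{R\ge1:\ \operatorname{cap}_R(G)\le\varepsilon^r\}.$$

Truncation does not increase the energy, so there is a minimizer with values in $[0,1]$. The capacity is positive and nonincreasing in $R$. The function $\psi=1-z/R$ gives
$$\operatorname{cap}_R(G)\le NR^{1-p},\tag{1.1}$$
so $R_G(\varepsilon)$ is finite. If $\psi(\cdot,R)=0$, Hölder's inequality on each vertical line gives
$$\sum_{i,z}|\psi(i,z)|^p\le R^pD(\psi).\tag{1.2}$$

## 2. Compositionality Result

### 2.1. Interconnected Dissipative Systems

**Definition 2.1.** A *network on $G$* consists of subsystems $\Sigma_i=(\mathbb X_i,\mathbb U_i,\mathbb W_i,f_i,h_i)$, $i\in I$. Here $h_i$ is a vector-valued internal output map on $\mathbb X_i$, the internal input set is $\mathbb W_i=\prod_{j\in\mathcal N_i}h_j(\mathbb X_j)$, and $f_i:\mathbb X_i\times\mathbb U_i\times\mathbb W_i\to\mathbb X_i$. The network is the control system
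$$x_i^+=f_i(x_i,u_i,w_i),\qquad w_i=(h_j(x_j))_{j\in\mathcal N_i},\qquad i\in I.$$

A subsystem may ignore parts of $w_i$, so directed interconnections are included. A local stabilizing feedback is regarded as part of $f_i$.

**Definition 2.2.** The class $\mathcal C(G)$ consists of the networks on $G$ with the following properties. The sets $\mathbb X_i,\mathbb U_i$ are nonempty compact subsets of cubes $[-L,L]^n$ with $n\le L$. Moreover, there are storage functions $S_i$ and supply rates $s_i$ such that, for all arguments:

- **(D1)** $L^{-1}\|x-x'\|^r\le S_i(x,x')\le L\|x-x'\|^r$, and $S_i(x,x')\le S_i(x,x'')+L\|x'-x''\|$.
- **(D2)** The map $h_i$ is $L$-Lipschitz, and $f_i$ is $L$-Lipschitz in $u$.
- **(D3)** The dissipation inequality holds:
$$S_i\big(f_i(x,u,w),f_i(x',u,w')\big)-S_i(x,x')\le-L^{-1}S_i(x,x')^q+s_i\big(w-w',h_i(x)-h_i(x')\big).$$
- **(D4)** We have $|s_i(w,y)|\le L(\|w\|^r+\|y\|^r)$. For all vectors $y_i$ of the output dimensions,
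$$\sum_{i\in I}s_i\big((y_j)_{j\in\mathcal N_i},y_i\big)\le0 .$$

For quadratic supply rates, (D3) is the incremental passivity inequality [3, (19)] with rate $s^q/L$. The sum condition in (D4) is then the matrix inequality [3, (12)], with the coupling matrix and the weights absorbed into the subsystems.

**Definition 2.3.** An $\varepsilon$-complete abstraction of a network is *$K$-modular* if $\hat{\mathbb X}=\prod_i\hat{\mathbb X}_i$ with $|\hat{\mathbb X}_i|\le K$, and there are local quantizers $\pi_i:\mathbb X_i\to\hat{\mathbb X}_i$ with $(x,(\pi_i(x_i))_i)\in\mathcal R_1$ for all $x$. We define
$$b(G,\varepsilon)=\sup_{\Sigma\in\mathcal C(G)}\min\log_2K,\qquad \bar b(G,\varepsilon)=\sup_{\Sigma\in\mathcal C(G)}\min\frac{\log_2|\hat{\mathbb X}|}N .$$
The first minimum is over the modular $\varepsilon$-complete abstractions of $\Sigma$. The second is over all its $\varepsilon$-complete abstractions.

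Clearly $\bar b\le b$. Modularity restricts only the state set and the initial encoding. Transitions, outputs and controller refinement may use global information.

We can now state the main result.

**Theorem 2.4.** *There is $L_0=L_0(\Delta,r,q)$ such that, if $L\ge L_0$, then for every graph $G$ of degree at most $\Delta$ and every $\varepsilon>0$,*
$$c\log R_G(C\varepsilon)-C\ \le\ b(G,\varepsilon)\ \le\ C\log R_G(c\varepsilon)+C.$$
*If $G$ is vertex-transitive, the same bounds hold for $\bar b(G,\varepsilon)$.*

The upper bound is proved in Section 2.2 and holds for every $L$. The lower bounds are proved in Section 3. In the consequences below we assume $L\ge L_0$.

For a family $\mathcal G$ of graphs of degree at most $\Delta$, define
$$\operatorname{cap}(\mathcal G)=\lim_{R\to\infty}\sup_{G\in\mathcal G}\operatorname{cap}_R(G),\qquad \varepsilon_*(\mathcal G)=\inf\Big\{\varepsilon>0:\ \sup_{G\in\mathcal G}b(G,\varepsilon)<\infty\Big\}.$$

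**Corollary 2.5.** *We have $\varepsilon_*(\mathcal G)^r\asymp\operatorname{cap}(\mathcal G)$. In particular, the networks in $\mathcal C(G)$, $G\in\mathcal G$, have modular complete abstractions of every precision with network-independent local size if and only if $\operatorname{cap}(\mathcal G)=0$.*

*Proof.* The numbers $R_G(\varepsilon)$ are bounded over $\mathcal G$ if $\varepsilon^r>\operatorname{cap}(\mathcal G)$, and unbounded if $\varepsilon^r<\operatorname{cap}(\mathcal G)$. Apply Theorem 2.4. ∎

**Remark 2.6.** Let $\mathcal G$ consist of the finite subgraphs of an infinite connected vertex-transitive graph $\Gamma$ of degree at most $\Delta$. Then $\operatorname{cap}(\mathcal G)=0$ if and only if $\Gamma\times\mathbb Z$ is $p$-parabolic. This means that finitely supported functions equal to one at a given vertex can have arbitrarily small energy.

Indeed, such functions restrict to test functions in Definition 1.3. Conversely, for fixed $R$, a subsequential pointwise limit of minimizers on growing balls has energy at most $\sup_G\operatorname{cap}_R(G)$ and lies in $\ell^p$ by (1.2). It can therefore be reflected in $z$ and approximated in energy by finitely supported functions.

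For $q=2$, the criterion says that simple random walk on $\Gamma\times\mathbb Z$ is recurrent [13, Chapter 2].

### 2.2. Compositional Construction of Abstractions

Let $\Sigma\in\mathcal C(G)$ and $0<\eta\le1$. Choose $\hat{\mathbb X}_i\subseteq\mathbb X_i$ and $\hat{\mathbb U}_i\subseteq\mathbb U_i$ by taking one point from each occupied cell of a grid of mesh at most $\eta$. This can be done with at most $(3L/\eta)^L$ points in each set. As in [2, 3], put
$$\hat f_i(\hat x,\hat u,\hat w)=\{\hat x^+\in\hat{\mathbb X}_i:\ \|\hat x^+-f_i(\hat x,\hat u,\hat w)\|\le\eta\}.$$
Let $\hat\Sigma_\eta$ be the interconnection of these finite systems, with $\hat w_i=(h_j(\hat x_j))_{j\in\mathcal N_i}$ and $\hat h(\hat x)=\hat x$.

A *joint step* takes $(x,\hat x)$ to $(f(x,u),\hat x^+)$, where $\hat x^+\in\hat f(\hat x,\hat u)$ and $\|u-\hat u\|\le\eta$. Along a sequence of joint steps, write
$$e_i=S_i(x_i,\hat x_i),\qquad y_i=h_i(x_i)-h_i(\hat x_i),\qquad \sigma_i=s_i\big((y_j)_{j\in\mathcal N_i},y_i\big).$$
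By (D1) and (D2), we have $e_i\le C$, $\|y_i\|^r\le Ce_i$, and $\|\hat x_i^+-f_i(\hat x_i,u_i,\hat w_i)\|\le(1+L)\eta$. Hence (D1) and (D3) give
$$e_i(t+1)-e_i(t)\le-L^{-1}e_i(t)^q+\sigma_i(t)+2L^2\eta .\tag{2.1}$$

The next lemma localizes the global condition (D4).

**Lemma 2.7.** *For every $\varphi:I\to\mathbb R_{\ge0}$,*
$$\sum_i\varphi_i\sigma_i\le C\sum_ke_k\operatorname{osc}_{B(k,2)}\varphi .$$

*Proof.* For $A\subseteq I$, let $\sigma_i^A$ be the supply obtained after replacing $y_j$ by zero for all $j\notin A$. By (D4), $\sum_i\sigma_i^A\le0$.

Let $\partial A$ be the set of $i$ for which $\mathcal N[i]$ meets both $A$ and its complement. If $i\notin\partial A$, then $\sigma_i^A=\mathbf 1_A(i)\sigma_i$, because $s_i(0,0)=0$. For every $i$, both $|\sigma_i|$ and $|\sigma_i^A|$ are at most $M_i=C\sum_{k\in\mathcal N[i]}e_k$. Therefore
$$\sum_{i\in A}\sigma_i\le2\sum_{i\in\partial A}M_i .$$
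Take $A=\{\varphi>\tau\}$ and integrate over $\tau\ge0$. This gives $\sum_i\varphi_i\sigma_i\le2\sum_iM_i\operatorname{osc}_{\mathcal N[i]}\varphi$. Finally, $k\in\mathcal N[i]$ implies $\mathcal N[i]\subseteq B(k,2)$, and each $k$ lies in at most $\Delta+1$ of the sets $\mathcal N[i]$. ∎

**Proposition 2.8.** *Let $R\ge1$. Along every sequence of joint steps and for every $o\in I$,*
$$e_o(t_0)\le C(1+\eta R^p)\operatorname{cap}_R(G,o)\qquad\text{for all }t_0\ge R.$$
*If $\|x(0)-\hat x(0)\|\le\eta$, the bound holds for all $t_0\ge0$.*

*Proof.* Let $\psi$ be a minimizer for $\operatorname{cap}_R(G,o)$ with values in $[0,1]$. Put $t_1=(t_0-R)_+$. For $t\in[t_1;t_0]$, define
$$\Phi(t)=\sum_k\psi(k,t_0-t)^pe_k(t).$$
Then $\Phi(t_0)\ge e_o(t_0)$. If $t_0\ge R$, then $\Phi(t_1)=0$. Otherwise, the assumption on the initial states gives $\Phi(t_1)\le L\eta\sum_k\psi(k,t_0)^p$.

Fix $t\in[t_1;t_0-1]$ and let $z=t_0-t-1$. Put $a_k=\psi(k,z)$, and let $\omega_{k,z}$ be the oscillation of $\psi$ on the block $B(k,2)\times\{z,z+1\}$. The oscillation of $\psi^p$ on this block is at most
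$$p(a_k+\omega_{k,z})^{p-1}\omega_{k,z}\le C\big(a_k^{p-1}\omega_{k,z}+\omega_{k,z}^p\big).$$
By (2.1) and Lemma 2.7,
$$
\begin{aligned}
\Phi(t+1)-\Phi(t)&=\sum_ka_k^p\big(e_k(t+1)-e_k(t)\big)+\sum_k\big(a_k^p-\psi(k,z+1)^p\big)e_k(t)\\
&\le\sum_k\Big[-L^{-1}a_k^pe_k(t)^q+Ce_k(t)\big(a_k^{p-1}\omega_{k,z}+\omega_{k,z}^p\big)+2L^2\eta\,a_k^p\Big].
\end{aligned}
$$
Since $(p-1)q=p$, Young's inequality gives
$$Ce_ka_k^{p-1}\omega_{k,z}\le L^{-1}a_k^pe_k^q+C'\omega_{k,z}^p .$$
Using also $e_k\le C$, we obtain
$$\Phi(t+1)-\Phi(t)\le C\sum_k\omega_{k,z}^p+2L^2\eta\sum_k\psi(k,z)^p .$$

Any two vertices of a block are joined inside it by a path of at most five edges. Each edge lies in at most $2(\Delta^2+1)$ blocks. Hence $\sum_{k,z}\omega_{k,z}^p\le CD(\psi)$. Summing over $t$ and applying (1.2) proves the claim. ∎

This estimate yields an alternating simulation function in the max-form of [2], although no small-gain condition is assumed.

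**Theorem 2.9.** *Let $\Sigma\in\mathcal C(G)$, $R\ge1$ and $\eta=R^{-p}$. There are a function $V$ on $\mathbb X\times\hat{\mathbb X}$ and a number $\bar e\le C\operatorname{cap}_R(G)$ such that:*

- *(a) $\|x-\hat x\|^r\le LV(x,\hat x)$;*
- *(b) $V(x^+,\hat x^+)\le\max\{2^{-1/R}V(x,\hat x),\,2\bar e\}$ for every joint step;*
- *(c) $V(x,\hat x)\le2\bar e$ whenever $\|x-\hat x\|\le\eta$.*

*Consequently, $\hat\Sigma_\eta$ is a $K$-modular $\varepsilon$-complete abstraction with*
$$\varepsilon^r\le C\operatorname{cap}_R(G),\qquad K\le(3LR^p)^L .$$

*Proof.* Let $\bar e$ be the maximum over $o$ of the bound in Proposition 2.8. Let $F_k(x,\hat x)$ be the supremum of $\max_ie_i(k)$ over all sequences of $k$ joint steps from $(x,\hat x)$. Define
$$V=\max_{0\le k<R}2^{k/R}F_k .$$
Property (a) follows from $V\ge F_0$ and (D1). Property (b) follows from $F_k(x^+,\hat x^+)\le F_{k+1}(x,\hat x)$ and $F_R\le\bar e$. Property (c) follows from the last assertion of Proposition 2.8.

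Take $\mathcal R_1=\mathcal R_2=\{V\le2\bar e\}$. By (b), this set is invariant under joint steps. Answer a concrete input by a nearest abstract input, and answer an abstract input $\hat u$ by $u=\hat u$. Let $\pi_i$ be a nearest-point map. By (c), the relation contains all pairs $(x,(\pi_i(x_i))_i)$ and $(\hat x,\hat x)$. By (a), its precision is $(2L\bar e)^{1/r}$. ∎

Taking $R=R_G(c\varepsilon)$ proves the upper bound of Theorem 2.4. The construction does not require computing $V$. Apart from the local wiring, the graph enters only through the mesh $\eta$.

## 3. Lower Bounds for Symbolic Models

We first express the capacity through random walks. We then construct a network that sends errors backwards along any such walk.

### 3.1. From Capacity to Walks

A *walk from $o$* is a random sequence $\xi_0=o,\xi_1,\xi_2,\dots$ of vertices with $\xi_{s+1}\in\mathcal N[\xi_s]$. It need not be a Markov chain. We write $\mu_s$ for the law of $\xi_s$.

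An optimal flow in the cylinder may move downwards, or cross many edges at one height. A signal in a network can do neither. Part (a) of the next lemma removes this difference by a random slowdown.

**Lemma 3.1.** *Let $o\in I$ and $R\ge1$.*

- *(a) There is a walk from $o$ with $1\le\sum_{s=1}^R\|\mu_s\|_q^q\le C\operatorname{cap}_R(G,o)^{1-q}$.*
- *(b) Every walk from $o$ satisfies $\operatorname{cap}_R(G,o)^{1-q}\le C\sum_{s=0}^{R-1}\|\mu_s\|_q^q$.*

*Proof.* (a) Let $\psi$ be a minimizer with values in $[0,1]$, and put $D=D(\psi)$. On each oriented edge $(a,b)$ with $\psi(a)>\psi(b)$, define
$$J(a,b)=\frac{(\psi(a)-\psi(b))^{p-1}}D .$$
By the Euler–Lagrange equations, inflow equals outflow at each vertex other than $(o,0)$ and the top vertices. There is no inflow at $(o,0)$. Summation by parts shows that the outflow at $(o,0)$ equals $\sum J(a,b)(\psi(a)-\psi(b))=1$. Moreover, $\sum J^q=D^{1-q}$. The outflows $\Theta(a)$ therefore satisfy
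$$\sum_a\Theta(a)^q\le(\Delta+2)^{q-1}D^{1-q}.\tag{3.1}$$

Start a Markov chain at $(o,0)$, move from $a$ to $b$ with probability $J(a,b)/\Theta(a)$, and stop at the top. The value of $\psi$ strictly decreases along the chain, so no vertex is visited twice. By induction in decreasing order of $\psi$, each vertex $a$ below the top is visited with probability $\Theta(a)$. Denote the position after $n$ steps by $(\gamma_n,z_n)$. Since $z_n\le n$, the chain does not stop before step $R$.

Let $\lambda$ be uniform on $[0,1)$ and independent of the chain. Put
$$\xi_s=\gamma_{\lfloor\lambda s\rfloor},\qquad s\in[0;R].$$
This is a walk from $o$. It has $\xi_1=o$, which gives the lower bound in (a). For $s\ge1$, the index $\lfloor\lambda s\rfloor$ is uniform on $[0;s-1]$. Using $z_n\le n$ again,
$$\mu_s(i)=\frac1s\sum_{n<s}\mathbb P(\gamma_n=i)\le\frac1s\sum_{z<s}\Theta(i,z).$$
Hardy's inequality [17, Theorem 326] states that every nonnegative sequence $(a_z)_{z\ge0}$ satisfies
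$$\sum_{s\ge1}\Big(\frac1s\sum_{z<s}a_z\Big)^q\le p^q\sum_{z\ge0}a_z^q .$$
Apply it for each $i$, sum over $i$, and use (3.1).

(b) Consider the random path $(\xi_0,0),(\xi_0,1),(\xi_1,1),(\xi_1,2),\dots,(\xi_{R-1},R)$, with repetitions omitted. It uses the vertical edge above $(i,s)$ with probability $\mu_s(i)$. It uses the horizontal edge $\{i,j\}$ at height $s<R$ with probability at most $\mu_s(i)+\mu_s(j)$. The minimizer $\psi$ drops by one along the path. Taking expectations and applying Hölder's inequality gives
$$1\le\Big(C\sum_{s<R}\|\mu_s\|_q^q\Big)^{1/q}D^{1/p}.$$
Since $q/p=q-1$, this is the claim. ∎

### 3.2. A Network That Focuses Errors

Let $a_0=1/(\Delta+1)$ and define the saturation
$$g(a)=\int_0^a\big(1-|s/a_0|^\alpha\big)_+\,ds .$$
It is odd, nondecreasing and $1$-Lipschitz, and $|g|\le a_0$. With $C_0=ra_0^{-\alpha}\ge1$, it satisfies
$$|g(a)-g(a')|^r\le|a-a'|^r-c|a-a'|^{rq}\qquad(a,a'\in[-1,1]),\tag{3.2}$$
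$$g(a)^r\ge a^r(1-C_0a^\alpha)_+\qquad(a\ge0).\tag{3.3}$$
To prove (3.2), let $\ell=a-a'>0$ and $\ell'=g(a)-g(a')$. Then $\ell-\ell'\ge\int_{a'}^a|s|^\alpha ds\ge c\ell^{1+\alpha}$, and $\ell^r-(\ell')^r\ge\ell^{r-1}(\ell-\ell')$. For (3.3) with $a\le a_0$, use $g(a)\ge a(1-(a/a_0)^\alpha)$ and Bernoulli's inequality. For $a>a_0$ the right side of (3.3) is zero.

We now define a network $\Sigma^*(G)$. Let $\mathcal A=\{0,1,2,3\}\times\{-1,0,1\}$. The state of node $i$ has four parts:

- a signal $v_i=(v_{ij})_{j\in\mathcal N[i]}\in[-1,1]^{\mathcal N[i]}$, whose component $v_{ij}$ is addressed to node $j$;
- a memory $m_i\in[0,1]$;
- a threshold $\zeta_i\in[0,1]$;
- a record $\rho_i\in\mathcal A$ of the last command.

The input consists of a command $(\beta_i,\chi_i)\in\mathcal A$ and a square matrix $Q_i$, indexed by $\mathcal N[i]$, with $\ell^r$ operator norm at most one. The internal output is $h_i=(g(v_{ij}))_{j\in\mathcal N_i}$.

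Let $\bar w_i=(g(v_{ji}))_{j\in\mathcal N[i]}$ be the vector arriving at $i$, and let $\mathbf e_i$ be the unit vector with index $i$. The dynamics are
$$m_i^+=\frac{m_i}2,\qquad\zeta_i^+=\frac{\zeta_i+\beta_i}4,\qquad\rho_i^+=(\beta_i,\chi_i),$$
$$v_i^+=\begin{cases}Q_i\bar w_i,&\chi_i=0,\\[2pt] \big(\chi_i(m_i-\zeta_i)\big)_+\,Q_i\mathbf e_i,&\chi_i=\pm1.\end{cases}$$
The state set is invariant because $\|\bar w_i\|_r\le1$. Up to labeling of its ports, a subsystem depends only on its degree and on $\Delta,r,q$. In particular, it does not depend on the precision.

**Lemma 3.2.** *There is $L_0(\Delta,r,q)$ such that $\Sigma^*(G)\in\mathcal C(G)$ whenever $L\ge L_0$.*

*Proof.* Let $\delta$ denote the difference between two copies of a quantity, and put $\Lambda=2^r+2$. Take
$$S_i=\|\delta v_i\|_r^r+\Lambda\big(|\delta m_i|^r+|\delta\zeta_i|^r\big)+\|\delta\rho_i\|_r^r,\qquad s_i=\sum_{j\in\mathcal N_i}\big(|y_{ji}|^r-|y_{ij}|^r\big),$$
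where $y_{ij}$ is component $j$ of $y_i$. The supplies sum to zero. Conditions (D1), (D2) and (D4) hold for large $L$. For the Lipschitz bound in $u$, note that the state set is bounded and that distinct commands are at distance at least one.

For equal inputs and every value of $\chi_i$,
$$\|\delta v_i^+\|_r^r\le\|\delta\bar w_i\|_r^r+2^{r-1}\big(|\delta m_i|^r+|\delta\zeta_i|^r\big).$$
By (3.2),
$$\|\delta\bar w_i\|_r^r=s_i+\sum_{j\in\mathcal N[i]}|\delta g(v_{ij})|^r\le s_i+\|\delta v_i\|_r^r-c\sum_{j\in\mathcal N[i]}|\delta v_{ij}|^{rq}.$$
Also $\delta\rho_i^+=0$ and $2^{-r}\Lambda+2^{r-1}\le\Lambda-1$. Hence
$$S_i^+-S_i\le s_i-c\sum_{j\in\mathcal N[i]}|\delta v_{ij}|^{rq}-|\delta m_i|^r-|\delta\zeta_i|^r-\|\delta\rho_i\|_r^r .$$
All differences are bounded, so the right side is at most $s_i-c'S_i^q$. The constants here depend only on $\Delta,r,q$. This gives (D3) for large $L$. ∎

The next lemma shows that one state can track another only if many of their memories agree to high accuracy.

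**Lemma 3.3.** *Consider a walk from $o$, integers $t,T\ge1$, and $\theta\in(0,1]$ such that*
$$C_0\theta^{q-1}\sum_{s=1}^t\|\mu_s\|_q^q\le\frac14,\qquad\theta\max_i\mu_t(i)\le4^{-rT}.\tag{3.4}$$
*Suppose that $\tilde x$ $\varepsilon'$-tracks $x$ in $\Sigma^*(G)$, where $\varepsilon'<(\theta/4)^{1/r}$. Then the set*
$$\Omega=\{i:\ |m_i-\tilde m_i|\ge2^{2-T}\}$$
*satisfies $\mu_t(\Omega)<1/2$.*

*Proof.* Suppose that $\mu_t(\Omega)\ge1/2$. We construct a trajectory from $x$ that cannot be tracked from $\tilde x$. Commands are recorded in the state and $\varepsilon'<1$, so a tracking trajectory must use the same commands. It may use arbitrary matrices $Q_i$.

*Step 1: setting the thresholds.* During the first $T$ steps take $\chi_i=0$. Let the $\beta_i$ be the base-four digits of an integer $k_i\in[0;4^T-1]$, least significant first. At time $T$, the thresholds of both trajectories lie in $4^{-T}[k_i,k_i+1]$. The memories are $2^{-T}m_i$ and $2^{-T}\tilde m_i$.

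If $i\in\Omega$, these two memories are at least $4\cdot4^{-T}$ apart. Choose $k_i$ so that the interval $4^{-T}[k_i-1,k_i+2]$ lies between them. At time $T$, apply $\chi_i=\operatorname{sign}(m_i-\tilde m_i)$. The factor $(\chi_i(m_i-\zeta_i))_+$ at that time is at least $4^{-T}$ on the trajectory from $x$, and zero on the tracking trajectory.

If $i\notin\Omega$, choose $k_i=4^T-1$ and apply $\chi_i=1$ at time $T$. The thresholds are at least $3/4$ and the memories at most $1/2$, so the factor is zero on both trajectories.

Thus all signals of the tracking trajectory vanish at time $T+1$. From then on we take $\chi_i=0$ everywhere. Those signals then remain zero, whatever matrices are used.

*Step 2: focusing.* If $\|b\|_r\le\|a\|_r$, some matrix of operator norm at most one maps $a$ to $b$. For $a\ne0$, take the rank-one map built from a norming functional of $a$. A node can therefore redistribute the $r$-th power of the norm of its arriving vector among its components in any way, and discard any part of it.

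Put $\ell_s(k)=C_0(\theta\mu_s(k))^{q-1}$, and define the random weights
$$P_s=\mathbf 1\{\xi_t\in\Omega\}\prod_{n=s+1}^t\big(1-\ell_n(\xi_n)\big)_+,\qquad s\in[0;t].$$
For $s\in[1;t]$ and $j\in\mathcal N[k]$, let
$$A_s(k,j)=\theta\,\mathbb E\big[P_s\mathbf 1\{\xi_s=k,\ \xi_{s-1}=j\}\big].$$
We choose the matrices so that $v_{kj}=A_s(k,j)^{1/r}$ at time $T+1+t-s$, successively for $s=t,\dots,1$.

For $s=t$, condition (3.4) gives
$$\sum_jA_t(k,j)=\theta\mu_t(k)\mathbf 1_\Omega(k)\le4^{-rT}\mathbf 1_\Omega(k).$$
By Step 1, suitable matrices at time $T$ produce these signals.

Suppose that the signals have the required values for some $s\ge1$. Since $A_s(k,j)\le\theta\mu_s(k)$ and $\alpha/r=q-1$, inequality (3.3) gives
$$g(v_{kj})^r\ge A_s(k,j)\big(1-\ell_s(k)\big)_+=\theta\,\mathbb E\big[P_{s-1}\mathbf 1\{\xi_s=k,\ \xi_{s-1}=j\}\big].$$
Summing over $k\in\mathcal N[j]$, we get
$$\|\bar w_j\|_r^r\ge\theta\,\mathbb E\big[P_{s-1}\mathbf 1\{\xi_{s-1}=j\}\big].\tag{3.5}$$
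For $s\ge2$, the right side equals $\sum_lA_{s-1}(j,l)$. The signals required for $s-1$ can therefore be produced.

For $s=1$ and $j=o$, inequalities (3.5) and (3.4) give
$$\|\bar w_o\|_r^r\ge\theta\,\mathbb EP_0\ge\theta\Big(\mu_t(\Omega)-\sum_{s=1}^t\sum_k\mu_s(k)\ell_s(k)\Big)\ge\frac\theta4 .$$
One more step produces $v_{oo}\ge(\theta/4)^{1/r}>\varepsilon'$. The corresponding coordinate of the tracking trajectory is zero, which is a contradiction. ∎

### 3.3. Counting Abstract States

**Theorem 3.4.** *There is $c>0$ with the following property. Let $R\ge1$ and $\varepsilon^r\le c\operatorname{cap}_R(G)$, and let $\hat\Sigma$ be an $\varepsilon$-complete abstraction of $\Sigma^*(G)$.*

- *(a) If $\hat\Sigma$ is $K$-modular, then $K\ge R^{1/(2qr)}/16$.*
- *(b) If $G$ is vertex-transitive, then, whether or not $\hat\Sigma$ is modular,*
$$\log_2|\hat{\mathbb X}|\ge N\Big(\frac{\log_2R}{4qr}-3\Big).$$

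*Proof.* Choose $o$ attaining $\operatorname{cap}_R(G)$, and take the walk of Lemma 3.1(a). Put
$$\mathcal E=\sum_{s=1}^R\|\mu_s\|_q^q,\qquad\theta=(4C_0\mathcal E)^{1-p},\qquad T=\Big\lfloor\frac{\log_2R}{2qr}\Big\rfloor .$$
If $T<3$, both conclusions are trivial, so assume $T\ge3$.

We have $C_0\theta^{q-1}\mathcal E=1/4$ and $c'\operatorname{cap}_R(G)\le\theta\le1$. For a suitable $c$, the hypothesis on $\varepsilon$ gives $2\varepsilon<(\theta/4)^{1/r}$. Some $t\in[1;R]$ satisfies $\|\mu_t\|_q^q\le\mathcal E/R$. Since $\mathcal E\ge1$ and $1/q\le p-1$,
$$\theta\max_i\mu_t(i)\le\mathcal E^{1-p+1/q}R^{-1/q}\le R^{-1/q}\le4^{-rT}.$$
Thus (3.4) holds, and Lemma 3.3 applies with $\varepsilon'=2\varepsilon$.

For $m\in[0,1]^I$, let $x(m)$ be the state with memories $m$ and all other coordinates zero.

(a) Suppose that $K\le2^{T-3}$. At each node, consider the $K+1$ local states with memory $0,1/K,\dots,1$ and other coordinates zero. Two of them have the same image $\hat x_i$ under $\pi_i$. Let $\tilde x$ be the state given by Lemma 1.2 for $\hat x=(\hat x_i)_i$.

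At each node, one of the two memory values is at distance at least $1/(2K)\ge2^{2-T}$ from $\tilde m_i$. Call it $m_i$. Then $(x(m),\hat x)\in\mathcal R_1$, so $\tilde x$ $2\varepsilon$-tracks $x(m)$. But $\Omega=I$, which contradicts Lemma 3.3. Hence $K>2^{T-3}\ge R^{1/(2qr)}/16$.

(b) Fix $\hat x$, let $\tilde x$ be given by Lemma 1.2, and suppose that $(x(m),\hat x)\in\mathcal R_1$. The image of our walk under any automorphism of $G$ also satisfies (3.4). The average of the image laws of $\xi_t$ over all automorphisms is uniform on $I$. Lemma 3.3 therefore gives $|\Omega|<N/2$.

So more than half of the coordinates of $m$ lie within $2^{2-T}$ of the corresponding coordinates of $\tilde m$. The set of such $m$ has volume at most $2^N(2^{3-T})^{N/2}$. As $\hat x$ varies, these sets cover $[0,1]^I$. Hence $\log_2|\hat{\mathbb X}|\ge(T-5)N/2$, which implies (b). ∎

To finish the proof of Theorem 2.4, take $R=R_G(C\varepsilon)-1$ with $C$ large. If $R=0$, the lower bounds are trivial. Otherwise $\operatorname{cap}_R(G)>(C\varepsilon)^r$ and $R\ge R_G(C\varepsilon)/2$, so they follow from Lemma 3.2 and Theorem 3.4. ∎

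## 4. Case Study

### 4.1. Rings and Lattices

**Theorem 4.1.** *Let $L\ge L_0$, and let $G$ be the torus $(\mathbb Z/n\mathbb Z)^d$ with $n\ge3$, $d\ge1$ and $2d\le\Delta$. There is $\varepsilon_0>0$, independent of $n$, such that for $\varepsilon\le\varepsilon_0$,*
$$b(G,\varepsilon)\asymp\bar b(G,\varepsilon)\asymp\begin{cases}\log(1/\varepsilon),&d(q-1)<1,\\ \min\{\varepsilon^{-r/d},\ \log(N/\varepsilon)\},&d(q-1)=1,\\ \log(N/\varepsilon),&d(q-1)>1.\end{cases}$$

*Proof.* Put $\kappa=d(q-1)$ and $H(R)=\sum_{s=1}^R\min\{s,n\}^{-\kappa}$, with $H(0)=0$. We first show that
$$\operatorname{cap}_R(G)^{1-q}\asymp H(R).\tag{4.1}$$

By symmetry, take $o=0$. Let $\varrho(i,z)$ be the larger of $z$ and the maximum-norm distance from $i$ to $0$ on the torus. Adjacent vertices of the cylinder have values of $\varrho$ differing by at most one. For $s\ge1$, the level $\{\varrho=s\}$ has at most $C\min\{s,n\}^d$ vertices. Since $d-\kappa p=-\kappa$, the function $\psi=(1-H(\varrho)/H(R))_+$ satisfies
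$$D(\psi)\le CH(R)^{-p}\sum_{s=1}^R\min\{s,n\}^{d-\kappa p}=CH(R)^{1-p}.$$
Hence $\operatorname{cap}_R(G)^{1-q}\ge cH(R)$.

For the converse, let $\lambda_1,\dots,\lambda_d$ be independent and uniform on $[0,1)$. Let coordinate $k$ of $\xi_s$ be
$$\big\lfloor\lambda_k\lfloor(s+k-1)/d\rfloor\big\rfloor\bmod n .$$
At each step at most one coordinate changes, and it changes by one. So this is a walk from $0$. It satisfies $\max_i\mu_s(i)\le C\min\{s+1,n\}^{-d}$. Since $\|\mu_s\|_q^q\le(\max_i\mu_s(i))^{q-1}$, Lemma 3.1(b) completes the proof of (4.1).

Let $R(A)$ be the least $R$ with $H(R)\ge A$. By (4.1),
$$R(c\varepsilon^{-\alpha})\le R_G(\varepsilon)\le R(C\varepsilon^{-\alpha}).$$
For $A$ larger than a constant, there are three cases.

- If $\kappa<1$, then $R^{1-\kappa}\le H(R)\le R$. Hence $\log R(A)\asymp\log A$.
- If $\kappa=1$, then $H(R)$ lies between the maximum and the sum of $\sum_{s\le R}1/s$ and $R/n$. Hence $\log R(A)\asymp\min\{A,\log(nA)\}$. In this case $\alpha=r/d$.
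- If $\kappa>1$, then $Rn^{-\kappa}\le H(R)\le C+Rn^{-\kappa}$. Hence $\log R(A)\asymp\log(nA)$.

Now apply Theorem 2.4. Its additive constants are absorbed when $\varepsilon_0$ is small. ∎

**Example 4.2.** Consider a ring with states $(a_i,b_i)\in[-3,3]^2$, inputs in $[-1,1]^2$, and dynamics
$$a_i^+=\frac{\tanh a_{i-1}+\tanh b_{i+1}}{\sqrt2}+u_{i1},\qquad b_i^+=\frac{\tanh a_{i-1}-\tanh b_{i+1}}{\sqrt2}+u_{i2}.$$
Near the origin, the gain from the largest Euclidean error of a neighbor to the Euclidean error of node $i$ is $\sqrt2$. The max-type small-gain test with these norms therefore fails.

Take $h_i=(\tanh a_i,\tanh b_i)$, $S_i=|\delta a_i|^2+|\delta b_i|^2$, and
$$s_i=|\delta\tanh a_{i-1}|^2+|\delta\tanh b_{i+1}|^2-\|\delta h_i\|_2^2 .$$
These supplies sum to zero. On $[-3,3]$ we have $1-\tanh'(s)=\tanh^2s\ge cs^2$, so the argument for (3.2) gives (D3) with $r=q=2$. For small $\varepsilon$, the grid abstraction is thus $\varepsilon$-complete with $O(\varepsilon^{-2})$ bits per subsystem on rings of every length. Theorem 4.1 shows that this size-independent bound cannot be improved from these dissipativity conditions alone.

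**Remark 4.3.** Suppose that the storage functions instead satisfy the max-type inequality $S_i^+\le\max_{j\in\mathcal N[i]}(S_j-S_j^q/L)$. For small $e$, the set $\{\max_ie_i\le e\}$ is invariant under joint steps once $2L^2\eta\le e^q/L$. This is the mechanism of [2], and it gives $O(\log(1/\varepsilon))$ bits on every graph. By Theorem 4.1, dissipativity with the same margin matches this on tori exactly when $d<r/\alpha$. For a fixed damping order $\alpha>0$, no finite storage order $r$ matches it in all dimensions.

### 4.2. Comb Networks

Volume growth alone does not decide the question. The comb has vertex set $\mathbb Z^2$, all vertical edges, and horizontal edges only along the horizontal axis. Balls centered on the axis grow quadratically, as in the plane. By Theorem 4.1, size independence fails on planar tori for every $q>3/2$. On the comb it persists beyond this value.

**Proposition 4.4.** *Let $\Delta\ge4$ and let $\mathcal G$ be the family of finite subgraphs of the comb. If $q<(1+\sqrt5)/2$, then $\operatorname{cap}(\mathcal G)=0$.*

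*Proof.* Fix an integer $k\ge1$ and put $\ell=\lceil k^q\rceil$. By translation, take $o=(0,h_0)$. If $|h_0|\le\ell$, define
$$\varphi(a,h)=(1-|a|/k)_+\min\{1,(2-|h|/\ell)_+\}.$$
Otherwise, let $\varphi(0,h)=(1-|h-h_0|/\ell)_+$, and let $\varphi$ vanish on the other vertical lines.

In both cases $\varphi(o)=1$, and the support of $\varphi$ has at most $Ck^{1+q}$ vertices. Its $p$-energy on the comb is at most $2k^{1-p}+4k\ell^{1-p}\le6k^{1-p}$. Restrict $\psi(i,z)=\varphi(i)(1-z/R)$ to the cylinder over any $G\in\mathcal G$ containing $o$. This gives
$$\operatorname{cap}_R(G)\le C\big(Rk^{1-p}+k^{1+q}R^{1-p}\big).$$
The hypothesis on $q$ is equivalent to $(1+q)(q-1)<p-1$. Choose $\beta$ strictly between these two numbers and put $R=\lceil k^\beta\rceil$. Both terms tend to zero as $k\to\infty$. ∎

## 5. Conclusion

For dissipative networks of bounded degree with compact state sets, uniform constants and a power-law dissipation rate, a space-time capacity determines the worst-case local size of modular complete abstractions. The standard grid construction is optimal up to constants in the precision and in the number of bits. On vertex-transitive graphs, this optimality holds among all complete finite abstractions.

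This settles the comparison raised in [2] for this class. The dependence on network size can be removed at every precision when the limiting capacity is zero, and it cannot be removed otherwise.

The lower bounds concern the worst network in the class, so a particular network may have smaller models. We have not treated unbounded degrees or sharp bounds for rates that are not powers.
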